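# ERROR ESTIMATES WITHOUT BOUNDARY BARRIERS FOR DEGENERATE ELLIPTIC PROBLEMS CONTROLLED ALONG THE NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference equations of positive type are compared with the optimal exit cost of a diffusion whose covariance may degenerate arbitrarily. The domain is any bounded Lipschitz domain, and no barrier or transversality condition is imposed. Boundary values may therefore be lost, and the cost may be discontinuous inside the domain. We suppose that the data are moderately smooth, that the process exits or is discounted at an exponential rate λ, and that the control enters the drift through the same matrix as the noise. The last condition holds for every linear problem.

For the usual schemes of mesh $h$, the error at $x$ is at most $M(x)h^\gamma$, where $\gamma>0$ and $M$ is integrable. Any given $\gamma<1/2$ is obtained when λ is large enough, and always for parabolic problems. No $\gamma>1/2$ is possible in general. Under Hörmander's condition $M$ is locally bounded. The estimates extend to min-max equations. An example shows that, for a control acting outside the range of the noise, the numerical solutions can fail to converge on an open set.

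---

We study the numerical solution of

$$\min_{u\in U}\{L^uV(x)-\beta V(x)+k(x,u)\}=0,\qquad L^u=\sum_{i,j}a_{ij}(x)\frac{\partial^2}{\partial x_i\partial x_j}+\sum_i f_i(x,u)\frac{\partial}{\partial x_i},\tag{*}$$

in a bounded open set $D\subset R^d$, with data $B$ on $\partial D$. Here $U$ is compact, $\beta\ge0$, and $a=\sigma\sigma'/2$ may have any rank at any point. Maximization is included by a change of sign.

Kushner [1] approximated (*), with $\beta=0$, by the equations of a controlled Markov chain. He pointed out that these are uniquely solvable even when (*) ignores part of its boundary data and the smoothness of its solution is in doubt. We ask how far the computed solution is from the true cost in just that situation. The difficulty is that a path may graze $\partial D$. A small numerical error then decides whether it stops, and can change its cost by a fixed amount.

The linear boundary value problem is treated in [2], [3]. The standard convergence theorems exclude the difficulty by hypothesis. They require almost sure continuity of the exit time [4], or a strong comparison principle [5], which fails in simple cases [6]. Error estimates are known in the whole space [7], [8], [9]. Those for degenerate Bellman equations in a domain use barriers which force the boundary values to be attained [10], [11], [12]. Estimates for simulated exit times and the associated backward equations assume a non-characteristic boundary [13], [14], [15]. First order transport equations have their own theory [16]. To our knowledge, no rate has been available for general degenerate second order problems without a boundary hypothesis of this kind, even in the linear case.

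Part I gives the assumptions and the known results which are used. Part II states the estimate and shows its limits by two examples. Part III contains the two main tools: a bound on the volume of the initial states whose paths graze the boundary, and a coupling of an arbitrary consistent chain with the diffusion. Part IV completes the proof for the non-linear problem.

The first tool is related to perimeter bounds for sets with a cone property [17]. The second uses the intertwining of Markov processes [18], [19], and can be viewed as a pathwise form of Krylov's shaking of the coefficients [7].

## I. The Control Problem and Results From Probability Theory.

Write $C_b^j$ for the functions with bounded continuous derivatives of orders $0,\dots,j$ on $R^d$. We assume the following.

**(A1)** The drift has the form
$$f(x,u)=b(x)+\sigma(x)c(x,u).\tag{1}$$
Here $\sigma,b\in C_b^2$ and $B\in C_b^4$. The functions $c$ and $k$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.

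**(A2)** There is $\theta\in(0,1]$ such that each $z\notin D$ has a unit vector $\nu$ with $\operatorname{dist}(z+s\nu,D)\ge\theta s$ for $0\le s\le\theta$.

**(A3)** There are $\lambda>0$ and $\Lambda\in C_b^4$, $\Lambda\ge1$, with $(L^u-\beta)\Lambda\le-\lambda\Lambda$ in $D$ for all $u$.

Every bounded Lipschitz domain satisfies (A2). Condition (A3) only limits the lifetime of the process, and holds in each of these cases:

- $\beta>0$. Take $\Lambda=1$ and $\lambda=\beta$.
- Some $a_{ii}$ is positive on $\bar D$. Take $\Lambda=A-e^{\mu x_i}$ near $\bar D$, with $\mu$ and then $A$ large.
- The problem is parabolic, that is, $a_{11}=0$ and $f_1=1$. Take $\Lambda=e^{\lambda(A-x_1)}$ near $\bar D$. Here *every* $\lambda$ is allowed.

A control is a progressively measurable $U$-valued process on any filtered probability space carrying a Wiener process $W$. Let $\xi$ solve
$$d\xi=f(\xi,u_t)\,dt+\sigma(\xi)\,dW,\qquad\xi_0=x,$$
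and let $\tau$ be its exit time from $D$. By the solution of (*) we mean the optimal cost
$$V(x)=\inf E\Big[\int_0^\tau e^{-\beta t}k(\xi_t,u_t)\,dt+e^{-\beta\tau}B(\xi_\tau)\Big],$$
where the last term is zero if $\tau=\infty$.

**The difference equations.** A grid is a locally finite subset of $R^d$. A chain is given by jump rates $q(x,y|u)\ge0$ between grid points, continuous in $u$, whose sums over $y$ are bounded. This bound may depend on the chain. Put
$$L_h^u\phi(x)=\sum_yq(x,y|u)[\phi(y)-\phi(x)].$$
The numerical solution is defined by
$$\min_u\{L_h^uV^h-\beta V^h+k(\cdot,u)\}=0\ \text{ at grid points in }D,\qquad V^h=B\ \text{ at the others}.\tag{2}$$
Dividing the rates by their sum gives the transition probabilities used in [1].

Fix $K\ge1$. The chain is *consistent at scale* $\varepsilon$ if its jumps have length at most $K\varepsilon$ and, for all grid points $x$ and all $u$,
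$$\begin{aligned}
&\Big|\sum_yq\,(y-x)-f\Big|\le K\varepsilon,&&\Big|\sum_yq\,(y-x)^{\otimes2}-2a\Big|\le K\varepsilon^2,\\
&\Big|\sum_yq\,(y-x)^{\otimes3}\Big|\le K\varepsilon^3,&&\ \sum_yq\,|y-x|^4\le K\varepsilon^4.
\end{aligned}$$
It is then consistent at every larger scale. No regularity of the rates in $x$ is required. Taylor's formula gives
$$|L_h^u\phi(x)-L^u\phi(x)|\le C\sum_{j=1}^4\varepsilon^j\sup_{|y-x|\le K\varepsilon}|\nabla^j\phi(y)|.\tag{3}$$

By the *usual schemes* we mean those on $hZ^d$ with a bounded stencil, central second differences, and one-sided or central first differences, with non-negative rates. They are consistent at scale $\varepsilon=h^{1/2}$.

For an arbitrary $a$ there is always a chain with $\varepsilon=h^{1/3}$. Jump by $\pm\varepsilon^2$ times each column of $\sigma$, each at rate $\varepsilon^{-4}/2$. Round to the grid at random, preserving the mean, and treat $f$ by one-sided differences.

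For small $\varepsilon$, (3) gives $(L_h^u-\beta)\Lambda\le-\lambda\Lambda/2$ in $D$. The map which adds to $V^h$ a small multiple of the left side of (2) is then monotone, and contracts the norm $\max|V^h|/\Lambda$. Hence (2) has a unique solution, bounded independently of the chain. Also, for the chain and for the diffusion, under any control,
$$e^{-\beta t}\operatorname{Prob}(\tau>t)\le Ce^{-\lambda t/2}.\tag{4}$$

**Two known estimates.** Fix a ball $G$ containing all points within distance 1 of $D$. For a family of maps $X_t(\cdot)$, $0\le t\le T$, define its *distortion* $N$ as the least number $\ge1$ such that, for $t\le T$ and $x,x'\in G$,
$$|\nabla X_t(x)|\le N,\qquad|\nabla X_t(x)^{-1}|\le N,\qquad|\nabla X_t(x)-\nabla X_t(x')|\le N|x-x'|^{1/2}.$$
An Itô equation with $C_b^2$ coefficients generates a flow of $C^1$ diffeomorphisms [20, Chap. 4]. The usual moment bounds for its Jacobian and inverse Jacobian, with Kolmogorov's criterion, give
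$$EN^m\le Ce^{C_1T}\qquad\text{for every }m<\infty.\tag{5}$$
Here $C_1$ depends only on $m$, the dimensions, and the bounds on the coefficients.

Next let $\zeta$ and $g$ be bounded progressively measurable processes such that $\int_t^Tg\,ds-\int_t^T\zeta\cdot dW$ is adapted and bounded. Suppose $|g_t|\le e_t+K_0|\zeta_t|$ with $e_t\ge0$. By [21, Prop. 3.2], for $1<p<\infty$,
$$\Big\|\Big(\int_0^T|\zeta_t|^2dt\Big)^{1/2}\Big\|_{L^p}\le Ce^{C_1T}\Big\|\int_0^Te_t\,dt\Big\|_{L^p},\tag{6}$$
with constants depending only on $p$ and $K_0$.

## II. The Error Estimate and Two Examples.

**Theorem 1.** *Assume* (A1)–(A3).

(a) *There are $\alpha>0$, $\varepsilon_0>0$ and an integrable function $M:D\to[0,\infty]$ such that, for every chain consistent at a scale $\varepsilon\le\varepsilon_0$,*
$$|V^h(y)-V(x)|\le M(x)\,\varepsilon^\alpha\tag{7}$$
*whenever $x\in D$ and $y$ is a grid point with $|y-x|\le K\varepsilon$. Moreover $|V(x')-V(x)|\le M(x)|x'-x|^\alpha$ for $x,x'\in D$.*

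(b) *Any prescribed $\alpha\in(0,1)$ may be used if $\lambda\ge\lambda_\alpha$, where $\lambda_\alpha$ depends only on $\alpha$, the dimensions, and the bounds in* (A1) *for $\sigma,b,c$. For parabolic problems every $\alpha\in(0,1)$ may be used.*

(c) *Let $F\subset D$ be compact. Suppose that, for some $C,A>0$, the solution of $d\xi=b\,dt+\sigma\,dW$ started anywhere in $F$ has a density bounded by $Ct^{-A}$ for $0<t\le1$. Then $M$ is bounded on $F$.*

**Remark.** For the usual schemes, (7) gives order $h^{\alpha/2}$ both in $L^1(D)$ and at almost every point. The hypothesis of (c) holds if $\sigma,b\in C_b^\infty$ satisfy the parabolic Hörmander condition on $F$ [23]. The estimate is then uniform on $F$, however much of $\partial D$ is characteristic. We do not obtain the endpoint $\alpha=1$, and do not claim that the exponent found for small $\lambda$ is the best.

**Remark.** Both examples of [1] are covered when $a_{12}=0$ and the data have the smoothness in (A1). Their control acts on $x_2$, and $a_{22}>0$, which gives (1) and (A3). The coefficient $a_{11}$ may vanish. When $a_{12}\ne0$, the mixed difference in (10) of [1] must be replaced, since it approximates $V_{x_1x_2}+V_{x_1x_1}$.

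**Example 1.** *The order $h^{1/2}$ cannot be exceeded.* Let $D=\{0<x_2<x_1<1\}$, $\sigma=0$, $f=(1,1)$, $k=1$, and $B=\beta=0$. Then $V=1-x_1$, and (A3) holds for every $\lambda$.

With $h=1/n$, let the chain $Y$ jump by $he_1$ and by $he_2$, each at rate $1/h$. Since $L_h(1-x_1)=-1$,
$$V(x)-V^h(x)=E[1-Y^{(1)}_\tau],$$
and the quantity in brackets is non-negative. The difference of the two coordinates is a simple random walk with step $h$. If $x_1\le1/2$ and $x_1-x_2\le h^{1/2}$, it reaches zero within $n/4$ steps with probability bounded below. In that event $Y^{(1)}_\tau\le3/4$. The error is therefore bounded below on a strip whose area is of order $h^{1/2}$.

**Example 2.** *Condition (1) cannot be dropped.* Let $\sigma=0$, $k=\beta=0$, and $f=(1,u\chi(x_1))$ with $|u|\le1$. Here $\chi$ is smooth, takes values in $[0,1]$, equals 1 for $x_1\le1/2$, and vanishes for $x_1\ge1$. Put
$$D=\{0<x_1<3,\ -(x_1-\tfrac32)^2(x_1-2)^2<x_2<1\}.$$
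Choose a smooth $B$ with values in $[0,1]$, equal to 0 at $(2,0)$ and to 1 at distances greater than $1/4$ from that point. All assumptions except (1) hold.

Use one-sided differences with $h=1/n$, and start in $\{0<x_1<1/4,\ |x_2|<1/8\}$. A trajectory which survives to $x_1=3/2$ has $x_2>0$ there, and continues horizontally to $x_1=3$. Thus $V=1$. If $n$ is even, the same argument gives $V^h=1$.

If $n$ is odd, $(3/2,0)$ is not a grid point. By the law of large numbers, the chain can be steered to the row $x_2=0$ before $x_1=1/2$ with probability tending to one. It then follows that row and stops at $(2,0)$. Hence $V^h\to0$ along odd $n$.

## III. Grazing Paths, and a Coupling of the Chain With the Diffusion.

Let $X_t(x)$, $0\le t\le T$, be continuous in $(t,x)$. For $\delta>0$ put
$$\tau^-(x)=\inf\{t:\operatorname{dist}(X_t(x),D^c)\le\delta\},\qquad\tau^+(x)=\inf\{t:\operatorname{dist}(X_t(x),D)\ge\delta\},$$
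with $\inf\emptyset=\infty$, and define
$$w_\delta(x)=\tau^+(x)\wedge T-\tau^-(x)\wedge T.$$
A path which stays at distance less than $\delta$ from $X_\cdot(x)$ is in $D$ before $\tau^-$ and outside $\bar D$ at $\tau^+$. So *the exit times of any two such paths, from $D$ or from $\bar D$, truncated at $T$, differ by at most* $w_\delta(x)$.

**Lemma 1.** *Assume* (A2), *and let the family have distortion $N$. Then*
$$\int_Dw_\delta(x)\,dx\le CTN^{2d+3}\delta,$$
*where $C$ depends only on $D$ and $\theta$.*

**Remark.** The lemma is deterministic, and uses no regularity in $t$ beyond continuity. This is why the rank of $\sigma$ plays no part. Combined with (5) and the standard strong error bound, it also shows that Euler's method with step $\Delta t$ approximates $\tau\wedge T$ with mean error $O(\Delta t^\gamma)$, for every $\gamma<1/2$. This applies to any uncontrolled diffusion with $C_b^2$ coefficients whose initial state has a bounded density on $D$.

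**Proof.** Fix $t\le T$, and let $S=\{x\in D:\tau^-(x)\le t<\tau^+(x)\}$. It suffices to show $|S|\le CN^{2d+3}\delta$.

Choose unit vectors $n_1,\dots,n_J$, with $J\le CN^{2d-2}$, so that every unit vector is within $\theta/(4N^2)$ of one of them. Put
$$r_0=4N\delta/\theta,\qquad r_1=\theta^3/(16N^4),$$
$$S_j=\{x\in S:\ \tau^+(x+rn_j)\le t\ \text{ whenever } r_0\le r\le r_1\}.$$
These are Borel sets, since $\{\tau^\pm\le t\}$ are closed. We claim that they cover $S$.

Let $x\in S$. There are $s\le t$ and $z\notin D$ with $|X_s(x)-z|\le\delta$. Let $\nu$ belong to $z$ as in (A2). There is a unit vector $n$ with $\nabla X_s(x)n=\mu\nu$, where $1/N\le\mu\le N$. Take $n_j$ within $\theta/(4N^2)$ of $n$. For $r\le r_1$,
$$|X_s(x+rn_j)-z-r\mu\nu|\le\delta+\frac{\theta r}{4N}+Nr^{3/2}\le\delta+\frac{\theta r}{2N}.$$
Since $r\mu\le\theta$, the point $z+r\mu\nu$ is at distance at least $\theta r/N$ from $D$. Therefore
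$$\operatorname{dist}(X_s(x+rn_j),D)\ge\frac{\theta r}{2N}-\delta\ge\delta\qquad(r_0\le r\le r_1),$$
which proves the claim.

Two points of $S_j$ on a line parallel to $n_j$ cannot be at a distance lying in $[r_0,r_1]$, for the forward one would have $\tau^+\le t$. Each segment of length $r_1$ on such a line thus meets $S_j$ in measure at most $r_0$. By Fubini's theorem, $|S_j|\le Cr_0/r_1\le CN^5\delta$. Now sum over $j$. Q.E.D.

A *policy* for the chain assigns to each time $t$ and grid point $y$ a probability $\pi(t,y)$ on $U$, measurably in $t$. Rates, drift and cost are averaged over it, and we write $f(y,\pi)$, $k(y,\pi)$, and so on. The chain is allowed to continue after leaving $D$.

**Lemma 2.** *Let a chain be consistent at scale $\varepsilon\le1$, and fix a policy and an initial grid point. There is a filtered probability space carrying a Wiener process $W$ and an adapted process $Y$, having the law of the chain, such that with $\pi_s=\pi(s,Y_s)$,*
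$$Y_t=Y_0+\int_0^tf(Y_s,\pi_s)\,ds+\int_0^t\sigma(Y_s)\,dW_s+\Delta_t,\tag{8}$$
$$E\sup_{t\le T}|\Delta_t|^m\le C_mT^{m+1}\varepsilon^{m-1}\qquad(m\ge2,\ T\ge1).\tag{9}$$
*The constants $C_m$ do not depend on the chain, the policy or $\varepsilon$.*

**Proof.** Let $\rho_x(z)$ be the probability density proportional to $\exp\big(-\sqrt{1+|z-x|^2/\varepsilon^2}\big)$. Then
$$|\nabla^j\rho_x|\le C_j\varepsilon^{-j}\rho_x,\qquad\rho_y\le e^{|y-x|/\varepsilon}\rho_x.$$
Write $q_t(x,y)$ and $f_t(x)$ for the averaged rates and drift. Let
$$A^*_{t,x}=\sum a_{ij}(x)\partial_{z_i}\partial_{z_j}-f_t(x)\cdot\nabla_z,$$
an operator with constant coefficients in $z$. Define
$$\epsilon_{t,x}(z)=\sum_yq_t(x,y)[\rho_y(z)-\rho_x(z)]-A^*_{t,x}\rho_x(z).\tag{10}$$
This function has integral zero. Applying (3) to $y\mapsto\rho_y(z)$ gives $|\epsilon_{t,x}|\le C_0\rho_x$, with $C_0$ independent of $\varepsilon$.

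Construct a pair $(Y,Z)$ as follows. Give $Z_0$ the density $\rho_{Y_0}$. While $Y=x$:

1. $Z$ moves according to $dZ=f_t(x)\,dt+\sigma(x)\,dW$.
2. At the times of a Poisson process $\Pi$ of rate $C_0$, $Z$ is redrawn from the probability density $\rho_x+\epsilon_{t,x}/C_0$.
3. $Y$ jumps to $y$ at rate $q_t(x,y)\rho_y(Z)/\rho_x(Z)$, leaving $Z$ unchanged.

All rates are bounded. The pair can therefore be built from $W$ and independent Poisson random measures, and $W$ is a Wiener process in the joint filtration.

Suppose that $Y$ enters $x$ at time $s$, and that $Z_s$ has conditional density $\rho_x$ given the past of $Y$. Let $\mu_t$ be the law of $Z_t$ on the event that $Y$ has not yet jumped again. It satisfies
$$\partial_t\mu_t=A^*_{t,x}\mu_t-C_0\mu_t+(C_0\rho_x+\epsilon_{t,x})\,\mu_t(R^d)-\sum_yq_t(x,y)\frac{\rho_y}{\rho_x}\,\mu_t.$$
The terms after the first are bounded operators in total variation. Duhamel's formula and Gronwall's inequality therefore give uniqueness. By (10), the solution is
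$$\mu_t=\vartheta(t)\rho_x,\qquad\vartheta(t)=\exp\Big(-\int_s^t\sum_yq_r(x,y)\,dr\Big).$$
The time of the next jump, its destination $y$, and the position of $Z$ then have joint law $\vartheta(t)q_t(x,y)\rho_y(z)\,dz\,dt$. By induction on the jumps, $Y$ has the law of the chain, and $Z_t-Y_t$ has density $\rho_0$ at every fixed $t$.

Let $H=\sup_{t\le T}|Z_t-Y_t|$. Divide $[0,T]$ into at most $2T/\varepsilon^2$ intervals of length at most $\varepsilon^2$. On each interval the following have $m$-th moments at most $C_m\varepsilon^m$:

- The value of $|Z-Y|$ at the left endpoint.
- The oscillation of $\int f\,ds+\int\sigma\,dW$.
- The oscillation of $Y$. In its own filtration $Y$ has bounded drift, jumps at most $K\varepsilon$, and predictable quadratic variation $O(\varepsilon^2)$ on the interval, so Burkholder's inequality applies.

Just after a redrawing, $Z-Y$ has density at most $2\rho_0$, and the expected number of redrawings is $C_0T$. Summing over the intervals and redrawings gives $EH^m\le C_mT\varepsilon^{m-2}$.

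Each jump of $Z$ has length at most $2H$. Hence (8) holds with $|\Delta_t|\le2(1+\Pi_T)H$, and (9) follows from Schwarz's inequality. Q.E.D.

## IV. The Non-Linear Problem.

Lemma 2 turns a policy for the chain into a control for the diffusion. For the opposite direction we need a feedback which remains nearly optimal when the state is slightly misread. We take the optimal feedback of a smooth auxiliary problem and evaluate it at a randomly displaced point.

**Proof of Theorem 1.**

*Step 1. Reductions.* Subtract $B$ from $V$ and $V^h$, and replace $k$ by $k+L^uB-\beta B$. We may then suppose $B=0$. By (3), this leaves an error $O(\varepsilon)$ in the running cost of the chain.

Fix $x\in D$. Call $(Y,\pi,W)$ a *system near $x$* if it satisfies (8), (9) and $|Y_0-x|\le K\varepsilon$. The chains of Lemma 2 started within $K\varepsilon$ of $x$ are such systems. So are the controlled diffusions, with $\Delta=0$. Let $Q$ denote the probability measure of the system, let $\tau_Y$ be its exit time from $D$, and put
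$$J_T=E_Q\int_0^{T\wedge\tau_Y}e^{-\beta t}k(Y_t,\pi_t)\,dt,\qquad T\ge1.$$
By (4), the total cost of a controlled diffusion is within $Ce^{-\lambda T/2}$ of $J_T$. For the chain, (2), (4) and Dynkin's formula give
$$V^h(Y_0)\le J_T+C(\varepsilon T+e^{-\lambda T/2})\tag{11}$$
under every policy. Under the policy which attains the minimum in (2), they give $|V^h(Y_0)-J_T|\le C(\varepsilon T+e^{-\lambda T/2})$.

Fix $0<\eta<1/(2d+5)$, and put
$$p=\frac1{1-\eta},\qquad\delta=\varepsilon^{1-\eta},\qquad N_0=\varepsilon^{-\eta},\qquad\delta'=5N_0^2\delta.$$
Take $\varepsilon$ so small that $16N_0^5\delta\le1$.

The sign $\lesssim$ will denote an inequality up to a factor $Ce^{C_1T}$. Here $C_1$ depends only on $\eta$, the dimensions, and the bounds for $\sigma,b,c$. The constant $C$ may depend on $\eta$ and all the data. Neither depends on $\varepsilon$, $T$, $x$, the system, or the number $n$ introduced next.

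*Step 2. The auxiliary problem.* Put $\tilde\sigma=(\sigma,\varepsilon I)$, and extend $c$ by zeros, so that $\tilde\sigma c=\sigma c$. Let
$$\kappa(y)=\beta+n\min(1,\operatorname{dist}(y,D)).$$
The equation
$$v_t+\tfrac12\varepsilon^2\sum_iv_{y_iy_i}+\min_u\{L^uv+k(\cdot,u)\}-\kappa v=0,\qquad v(T,\cdot)=0,\tag{12}$$
on $[0,T]\times R^d$ is semilinear and uniformly parabolic. It has a classical solution with $v,v_t,\nabla v,\nabla^2v$ bounded [22, Chap. V]. The sizes of these bounds will not be used. Let $u^*(t,y)$ be a Borel minimizer in (12).

Under Wiener measure $P$, let $X_t(\cdot)$ be the flow of
$$dX=b(X)\,dt+\tilde\sigma(X)\,d\hat W.$$
Let $N$ be its distortion, let $w=w_{\delta'}$, and write $\|\cdot\|$ for the norm of $L^p(P)$. By (5), $P(N>N_0)\lesssim\varepsilon^4$. Define
$$R_t(x)=\exp\Big(-\int_0^t\kappa(X_s(x))\,ds\Big),\qquad\zeta_t(x)=R_t(x)\,(\tilde\sigma'\nabla v)(t,X_t(x)),$$
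$$\psi_t(x,u)=\zeta_t(x)\cdot c(X_t(x),u)+R_t(x)k(X_t(x),u),\qquad g_t(x)=\min_u\psi_t(x,u).$$
Since $R_t>0$, the last minimum is attained at $u^*(t,X_t(x))$. Itô's formula gives
$$R_t(x)\,v(t,X_t(x))=\int_t^Tg_s(x)\,ds-\int_t^T\zeta_s(x)\cdot d\hat W_s.\tag{13}$$
We have $|g|\le\sup|k|+\sup|c|\,|\zeta|$. Thus, by (6),
$$\Big\|\int_0^T(1+|\zeta_t(x)|)\,dt\Big\|_{L^4(P)}\lesssim1.\tag{14}$$

Let $\bar\tau(x)$ be the exit time of $X_\cdot(x)$ from $\bar D$, and put
$$s_n(x)=\Big\|\int_0^T\big|R_t(x)-e^{-\beta t}1_{\{t<\bar\tau(x)\}}\big|\,dt\Big\|.$$
Then $s_n\le T$, and $s_n(x)\to0$ as $n\to\infty$, for every $x$.

Let $O$ be the closed ball of radius $4N_0\delta$ about $x$, and let $\operatorname{av}$ denote the average over $x'\in O$. Set
$$\Theta=N_0\delta+\|w(x)\|+s_n(x)+\operatorname{av}s_n(x').$$

*Step 3. Neighboring initial states.* Put $\Gamma_t(x')=\sup_u|\psi_t(x,u)-\psi_t(x',u)|$. We show that
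$$\operatorname{av}\Big\|\int_0^T\Gamma_t(x')\,dt\Big\|\lesssim\Theta.\tag{15}$$
By (A1),
$$|g_t(x)-g_t(x')|\le\Gamma_t(x')\le\sup|c|\,|\zeta_t(x)-\zeta_t(x')|+e_t,$$
where
$$e_t=C|R_t(x)-R_t(x')|+C(1+|\zeta_t(x)|)\,|X_t(x)-X_t(x')|.$$
Apply (6) to the difference of the equations (13) at $x$ and $x'$. It gives $\|\int\Gamma_t\,dt\|\lesssim\|\int e_t\,dt\|$.

Since $p<2$, the second term of $e_t$ contributes $\lesssim|x-x'|$, by (5), (14) and Hölder's inequality. For the first term, note that on $\{N\le N_0\}$ the two paths stay within $4N_0^2\delta<\delta'$ of each other. Their truncated exit times then differ by at most $w(x)$. Hence
$$\Big\|\int_0^T|R_t(x)-R_t(x')|\,dt\Big\|\le s_n(x)+s_n(x')+\|w(x)\|+T\,P(N>N_0)^{1/p}.$$
This proves (15).

*Step 4. The cost of any system.* Take a system near $x$. Adjoin $d$ independent components to $W$, obtaining $\tilde W$, and solve
$$d\tilde X=f(\tilde X,\pi_t)\,dt+\tilde\sigma(\tilde X)\,d\tilde W,\qquad\tilde X_0=x.$$
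From (8), (9) and the inequalities of Burkholder and Gronwall,
$$E_Q\sup_{t\le T}|Y_t-\tilde X_t|^m\lesssim\varepsilon^{m-1}\qquad\text{for }m=3/\eta.\tag{16}$$

Now we use (1). By Girsanov's theorem, $\hat W=\tilde W+\int c(\tilde X,\pi)\,dt$ is a Wiener process on $[0,T]$ under an equivalent measure. By pathwise uniqueness, $\tilde X=X(x)$ for the flow driven by $\hat W$. Since $c$ is bounded, Hölder's inequality gives
$$E_Q\Xi\lesssim\|\Xi\|\tag{17}$$
for every non-negative functional $\Xi$ of $\hat W$.

Let $\Omega_0$ be the event that $N\le N_0$ and $\sup_{t\le T}|Y_t-X_t(x)|<\delta$. By (16) and (17), $Q(\Omega_0^c)\lesssim\varepsilon^2$. On $\Omega_0$ we have $|\tau_Y\wedge T-\bar\tau(x)\wedge T|\le w(x)$. Since $k$ is bounded and Lipschitz, (17) yields
$$\Big|J_T-E_Q\int_0^TR_t(x)k(X_t(x),\pi_t)\,dt\Big|\lesssim\Theta.$$
Take the $Q$-expectation of (13) at $t=0$ and combine it with this inequality. We obtain
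$$\Big|J_T-v(0,x)-E_Q\int_0^T[\psi_t(x,\pi_t)-g_t(x)]\,dt\Big|\lesssim\Theta.\tag{18}$$
The integrand is non-negative. Thus $v(0,x)-J_T\lesssim\Theta$ for *every* system near $x$.

*Step 5. Nearly optimal systems.* For the diffusion, begin with $P$ and put $u_t=u^*(t,X_t(x))$ for $t\le T$, continued by a constant. Define $Q$ so that $\tilde W=\hat W-\int_0^{\cdot\wedge T}c(X_t(x),u_t)\,dt$ is a Wiener process. Drive the original diffusion, from any point of $D$ within $K\varepsilon$ of $x$, by $u_t$ and the first block of components of $\tilde W$. For this system the integrand in (18) vanishes.

For the chain, let $\pi(t,y)$ be the law of $u^*(t,z)$, where $z$ is uniform in the ball of radius $\delta$ about $y$. Apply Lemma 2 to this policy.

On $\Omega_0$, every $z$ within $\delta$ of $Y_t$ is within $2\delta$ of $X_t(x)$. Because $16N_0^5\delta\le1$, the map
$$x'\mapsto x'+\nabla X_t(x)^{-1}(z-X_t(x'))$$
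takes $O$ into itself and has Lipschitz constant at most $1/2$. So $z=X_t(x')$ for some $x'\in O$. The action $u^*(t,z)$ minimizes $\psi_t(x',\cdot)$, and consequently
$$\psi_t(x,u^*(t,z))-g_t(x)\le2\Gamma_t(x').\tag{19}$$

Average over $z$ and change variables to $x'$. The Jacobian is at most $N_0^d$, and the ratio of the volumes of the two balls is $(4N_0)^d$. Therefore, on $\Omega_0$,
$$\psi_t(x,\pi_t)-g_t(x)\le CN_0^{2d}\operatorname{av}\Gamma_t(x').$$
Off $\Omega_0$ the left side is at most $C(1+|\zeta_t(x)|)$. By Schwarz's inequality, (14) and (17), this part contributes $\lesssim\varepsilon$ to (18). Using (15) and (17) for the rest, we find
$$J_T-v(0,x)\lesssim N_0^{2d}\Theta.$$

*Step 6. Conclusion of (a) and (b).* Let $y$ be a grid point and $y'$ a point of $D$, both within $K\varepsilon$ of $x$. By Steps 1, 4 and 5, each of $V^h(y)$ and $V(y')$ differs from $v(0,x)$ by at most
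$$Ce^{C_1T}N_0^{2d}\Theta+Ce^{-\lambda T/2}.$$
Eliminate $v$, and then let $n\to\infty$. This gives
$$|V^h(y)-V(x)|+|V(y')-V(x)|\le\mathcal E_\varepsilon(x),\tag{20}$$
where
$$\mathcal E_\varepsilon(x)=Ce^{C_1T}\varepsilon^{-2d\eta}\big(\varepsilon^{1-2\eta}+\|w(x)\|\big)+Ce^{-\lambda T/2}.$$

By Lemma 1 and (5), $\int_DE_Pw(x)\,dx\lesssim\varepsilon^{1-3\eta}$. Since $w\le T$, Hölder's inequality gives $\int_D\|w(x)\|\,dx\lesssim\varepsilon^{1-4\eta}$. Put $\alpha_0=1-(2d+5)\eta$. Then
$$\int_D\mathcal E_\varepsilon\,dx\le Ce^{C_2T}\varepsilon^{\alpha_0}+Ce^{-\lambda T/2},\tag{21}$$
where $C_2$ depends on the same quantities as $C_1$. We take $C_2$ large enough to serve in Step 7 as well.

Choose $T=\alpha_0\log(1/\varepsilon)/(C_2+\lambda/2)$, which exceeds 1 for small $\varepsilon$. The right side of (21) becomes $C\varepsilon^{\alpha_1}$, with
$$\alpha_1=\frac{\alpha_0\lambda}{\lambda+2C_2}.$$
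For $0<\alpha<\alpha_1$ and a large $j_0$, put $\varepsilon_0=2^{-j_0}$ and
$$M(x)=C+2\sum_{j\ge j_0}2^{j\alpha}\mathcal E_{2^{-j}}(x).$$
This function is integrable. Given $\varepsilon\le\varepsilon_0$, apply (20) at the scale $2^{-j}\in[\varepsilon,2\varepsilon)$. This proves (7), and also the bound on $|V(x')-V(x)|$ for $|x'-x|\le\varepsilon_0$. For larger distances that bound follows from the boundedness of $V$. Thus (a) holds. Taking first $\eta$ small and then $\lambda$ large proves (b).

*Step 7. Proof of (c).* Let $X^0$ be the flow with $\sigma$ in place of $\tilde\sigma$, and let $w^0$ be its function $w_{2\delta'}$. Outside an event of probability $\lesssim\varepsilon$, the paths $X(x)$ and $X^0(x)$ stay within $\delta'$ of each other. In that case $w(x)\le w^0(x)$.

Let $x\in F$ and $t_0=\varepsilon^{\eta/A}$. The probability that $X^0(x)$ comes within $2\delta'$ of $D^c$ by time $t_0$ is $O(\varepsilon)$, uniformly on $F$. The Markov property at $t_0$, the density bound, Lemma 1 and (5) give
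$$E_Pw(x)\lesssim\varepsilon+t_0^{-A}\int_DE_Pw^0(z)\,dz\lesssim\varepsilon^{1-4\eta}.$$
Hence $\|w(x)\|\lesssim\varepsilon^{1-5\eta}$. It follows that $\sup_F\mathcal E_\varepsilon$ obeys the bound in (21), so $M$ is bounded on $F$. Q.E.D.

The argument in Step 5 can be made on behalf of either of two opposing players. Convexity of the equation is therefore unnecessary.

**Theorem 2.** *Assume* (A1)–(A3) *with $U=U_1\times U_2$, and replace $\min_u$ in* (2) *by $\min_{u_1}\max_{u_2}$. There is a function $V$, independent of the choice of consistent chains, for which* (7) *holds with $\alpha>0$ and $M$ integrable. Assertions* (b) *and* (c) *of Theorem 1 also hold.*

**Proof.** Make the same replacement in (12) and in the definition of $g$. The solvability of (2), Steps 2 and 3, and (18) are unchanged, though the integrand in (18) may now have either sign. Let $z$ be uniform in the ball of radius $\delta$ about the current grid point $y$. All choices below are made measurably.

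For one policy, let $u_1$ attain the outer minimum in (12) at $(t,z)$. Given $u_1$, let $u_2$ attain the maximum in (2) at $y$. The expression in braces in (2) is then non-negative, so (11) holds. The upper bound (19) also holds for this pair of actions.

For a second policy, let $u_1$ attain the outer minimum in (2) at $y$. Given $u_1$, let $u_2$ attain the maximum in (12) at $(t,z)$. The expression in braces is now non-positive, so
$$V^h(Y_0)\ge J_T-C(\varepsilon T+e^{-\lambda T/2}).$$
In place of (19) we have $\psi_t(x,u)-g_t(x)\ge-2\Gamma_t(x')$.

Step 5 applied to these two policies bounds $V^h(y)-v(0,x)$ from both sides. As in Step 6, the solutions for any two chains consistent at scale $\varepsilon$, at grid points within $K\varepsilon$ of $x$, differ by at most $\mathcal E_\varepsilon(x)$. Where $M(x)<\infty$ they therefore have a common limit $V(x)$ as $\varepsilon\to0$. Put $V=0$ elsewhere. Passing to the limit in one of the two chains gives (7), and the bounds on $\mathcal E_\varepsilon$ give (b) and (c). Q.E.D.
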